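\documentclass[envcountsame,envcountsect,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\D}[1]{\langle #1\rangle}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\Ind}{\mathit{Ind}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}
\newcommand{\leaf}{\mathit{leaf}}
\newcommand{\EXP}{\textsc{ExpTime}}
\newcommand{\NEXP}{\textsc{NExpTime}}

\title{Optimal Use of Induction in Refutations for PDL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The tableau procedure of Nguyen and Sza{\l}as for PDL discards unfulfilled
eventualities in rounds, and each round is an argument by induction. We ask how
many inductions are really needed to refute an ABox w.r.t.\ a TBox, in the
Hilbert system for PDL that has unfolding and transitivity of the star as
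axioms. If the induction formulas are built from the Fischer-Ladner closure
without further stars, exponentially many may be needed. With arbitrary
induction formulas, one induction for each occurrence of the star suffices, and
this bound is attained. Our main result is that the least number of inductions
is computable: deciding whether $k$ inductions suffice is \NEXP-complete, for
every fixed $k\ge1$ and also when $k$ is part of the input.
\end{abstract}

\section{Introduction}

Propositional dynamic logic (PDL), due to Fischer and Ladner~\cite{FL}, is the
modal logic of regular programs. It also serves as a description logic, in which
an ABox of facts is checked for consistency with a TBox of global assumptions.
What separates it from basic modal logic is the star, and with the star comes
induction.

Pratt~\cite{Pratt79,Pratt80} showed that satisfiability in PDL is decidable in
\EXP\ by repeatedly deleting candidate states. Nguyen and Sza{\l}as~\cite{NS}
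recast his tableau method as a search for a marking of an ``and-or'' graph that
is both \emph{locally} and \emph{globally} consistent, and extended it to
ABoxes. Their algorithm alternates between two tasks: it propagates local
contradictions, and it removes the nodes with an eventuality that can no longer
be fulfilled. We call one execution of its loop a \emph{round}. Incremental
procedures of the same kind were given by Gor\'e and Widmann~\cite{GW} and by
Kaminski and Smolka~\cite{KS}.

The first task needs only the unfolding of stars. The second is an induction: a
set of states from which no step leads out is not left by any number of steps.
Moreover, the induction of one round depends on the conclusions of the previous
rounds. This suggests a question. \emph{How many of these inductions does a
refutation really need?}

For first-order arithmetic the corresponding question was answered by
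Gentzen~\cite{Gentzen}: all the inductions of a proof can be fused into one.
Hetzl and Wong~\cite{HW} studied, also for arithmetic, why induction formulas
must go beyond the formulas of the goal. For PDL, completeness of Segerberg's
axioms~\cite{Segerberg} was proved in \cite{Parikh,KP}, and it is known how to
extract Hilbert derivations from a run of Pratt's elimination (see,
e.g.,~\cite{DB}). That extraction uses new inductions at every stage, so it gives
an exponential bound. To our knowledge, the least number of inductions has not
been studied for PDL.

In this paper we study this number for the Hilbert system of
Section~\ref{sec:pdl}, where unfolding and transitivity of the star are axioms
and do not count as inductions. Let $n$ be the size of the input and $s$ the
number of occurrences of the star in it. We prove the following.
\begin{enumerate}
\item A run of the algorithm of~\cite{NS} that refutes a set of formulas in $r$
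rounds yields a refutation with at most $s(r+1)$ inductions, all on Boolean
combinations of closure formulas. With such formulas $2^{\Omega(n)}$ inductions
may be necessary, already for $s=1$.
\item With arbitrary induction formulas, $s$ inductions always suffice. For
every $s$ there is an input that needs $s$ of them, although all its stars are
applied to the same atomic program. So Gentzen's theorem fails for PDL.
\item The least number of inductions is computable. Deciding whether it is at
most $k$ is \NEXP-complete, already for $k=1$.
\end{enumerate}
The third result is the main one. Its problem asks for \emph{unknown formulas},
of unbounded size, that make a derivation possible. Decidability of the logic
does not settle such problems: unification, for example, is undecidable in the
basic modal logic with the universal modality~\cite{WZ}. We replace the unknown
formulas by a finite coloured graph, which is verified by an elimination
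procedure in the style of Pratt. The graph is found inside a transfinite tower of
nonstandard models by a partition argument.

Section~\ref{sec:pdl} fixes the logic and the proof system, and
Section~\ref{sec:problems} states the problems. Section~\ref{sec:bounds} gives
the worst-case bounds. Section~\ref{sec:cert} characterizes the least number of
inductions, and Section~\ref{sec:dp} derives the complexity results.
Section~\ref{sec:conc} concludes. The upper bounds of Section~\ref{sec:bounds} and
the characterization are proved in the appendices.

\section{Propositional Dynamic Logic and Its Axioms}\label{sec:pdl}

With $p$ ranging over propositions and $\sigma$ over atomic programs, formulas
and programs are given by
\[
\begin{array}{rcl}
\varphi&::=&\top\mid\bot\mid p\mid\lnot\varphi\mid\varphi\land\varphi\mid
\varphi\lor\varphi\mid\varphi\to\varphi\mid\D\alpha\varphi\mid[\alpha]\varphi\\
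\alpha&::=&\sigma\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?
\end{array}
\]
Kripke models, negation normal form (NNF) and the Fischer-Ladner closure are as
in~\cite{NS}. For $\varphi$ in NNF, $\overline\varphi$ is the NNF of
$\lnot\varphi$. A formula $\D\alpha\varphi$ is a \emph{diamond}, and a formula
$\D{\alpha^*}\varphi$ is an \emph{eventuality}.

Our proof system has the rules of modus ponens and necessitation (from $\varphi$
infer $[\alpha]\varphi$). Its \emph{basic axioms} are the propositional
tautologies and
\[
\begin{array}{ll}
[\alpha](\varphi\to\psi)\to([\alpha]\varphi\to[\alpha]\psi)\qquad&
\D\alpha\varphi\leftrightarrow\lnot[\alpha]\lnot\varphi\\
{}[\alpha;\beta]\varphi\leftrightarrow[\alpha][\beta]\varphi&
[\alpha\cup\beta]\varphi\leftrightarrow[\alpha]\varphi\land[\beta]\varphi\\
{}[\psi?]\varphi\leftrightarrow(\psi\to\varphi)&\\
{}[\alpha^*]\varphi\leftrightarrow\varphi\land[\alpha][\alpha^*]\varphi&
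[\alpha^*]\varphi\to[\alpha^*][\alpha^*]\varphi .
\end{array}
\]
The last two are \emph{unfolding} and \emph{transitivity}. An \emph{induction}
(for $\alpha$, on $\psi$) is a formula
\[
\Ind(\alpha,\psi)\;=\;\psi\land[\alpha^*](\psi\to[\alpha]\psi)\to[\alpha^*]\psi .
\]
With all inductions as axioms, this is the usual complete system~\cite{HKT} with
transitivity added. Transitivity is then redundant, but it matters when
inductions are counted.

Without inductions the system describes nonstandard models, of the kind used
in~\cite{Parikh,HKT}. A \emph{pseudo-model} $\mN$ is defined like a Kripke model,
except that $(\alpha^*)^\mN$ may be any transitive relation such that
\[
(\alpha^*)^\mN=\mathit{Id}\cup\bigl(\alpha^\mN\circ(\alpha^*)^\mN\bigr).
\]
We call $\alpha^*$ \emph{standard} in $\mN$ if it denotes the reflexive transitive
closure of $\alpha^\mN$. In that case all inductions for $\alpha$ are valid in
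$\mN$, that is, true at every state. Whenever we construct a pseudo-model, the
propositions and atomic programs not mentioned are empty and the stars not
mentioned are standard.

A set of states is \emph{$\alpha$-closed} if it contains all $\alpha$-successors
of its members.

\begin{lemma}\label{lem:circ}
Let $\psi^\circ=\psi\land[\alpha^*](\psi\to[\alpha]\psi)$. In every pseudo-model
$\mN$ the set $(\psi^\circ)^\mN$ is $\alpha$-closed. If it is $\alpha^*$-closed,
then $\mN$ validates $\Ind(\alpha,\psi)$.
\end{lemma}
\begin{proof}
The first conjunct passes to $\alpha$-successors because $(\alpha^*)^\mN$ is
reflexive, and the second because
$\alpha^\mN\circ(\alpha^*)^\mN\subseteq(\alpha^*)^\mN$. For the last claim, note
that $\Ind(\alpha,\psi)$ is $\psi^\circ\to[\alpha^*]\psi$ and that $\psi^\circ$
implies $\psi$.\qed
\end{proof}

\section{The Problems Studied}\label{sec:problems}

A \emph{TBox} $\Gamma$ is a finite set of formulas in NNF. An \emph{ABox} $\mA$ is
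a finite nonempty set of assertions $a:\varphi$ (with $\varphi$ in NNF) and
$\sigma(a,b)$, where $a,b$ are individuals. A pseudo-model \emph{satisfies} $\mA$
if the individuals can be mapped to states, not necessarily distinct, so that all
assertions hold. The pair $(\mA,\Gamma)$ is \emph{satisfiable} if some Kripke
model validates $\Gamma$ and satisfies $\mA$. A set $X$ of formulas is treated as
the ABox $\{a:\varphi\mid\varphi\in X\}$.

A \emph{refutation} of $(\mA,\Gamma)$ is a derivation, from $\Gamma$, basic axioms
and inductions, of a finite set $\Theta$ of formulas that contradicts $\mA$
propositionally. This means that there are no Boolean valuations $v_a$, treating
modal formulas as atoms, such that:
\begin{itemize}
\item $v_a$ satisfies $\Theta$ and every $\varphi$ with $(a:\varphi)\in\mA$;
\item if $\sigma(a,b)\in\mA$ and $v_a$ satisfies a formula $[\sigma]\varphi$, then
$v_b$ satisfies $\varphi$.
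\end{itemize}
For $\mA=\{a:\varphi\}$ this amounts to a proof of $\lnot\varphi$ from the global
assumptions $\Gamma$.

\begin{lemma}\label{lem:canon}
Let $I$ be a set of inductions. Then $(\mA,\Gamma)$ has a refutation whose
inductions belong to $I$ iff no pseudo-model validates $\Gamma\cup I$ and
satisfies $\mA$.
\end{lemma}
\begin{proof}
The basic axioms and the rules are sound for pseudo-models. Conversely, take the
canonical model of the set of formulas derivable from $\Gamma$, $I$ and the basic
axioms, with a canonical relation for every program. As usual (see~\cite{HKT}),
truth coincides with membership, and composition, union and tests have their
intended meaning. By unfolding, $\alpha^*$ and $\top?\cup(\alpha;\alpha^*)$ have
the same canonical relation, and this relation is transitive by the last axiom.
So we have a pseudo-model. If there is no refutation, propositional compactness
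gives valuations $v_a$ as above that satisfy all derivable formulas. They are
states of the canonical model and satisfy $\mA$.\qed
\end{proof}

The \emph{induction number} $\iota(\mA,\Gamma)$ is the least number of inductions
in a refutation of $(\mA,\Gamma)$, or $\infty$ if there is none. We obtain the
same number if we count applications of the rule ``from $\psi\to[\alpha]\psi$
infer $\psi\to[\alpha^*]\psi$'' instead. Indeed, one induction simulates one
application, and one application to $\psi^\circ$ yields $\Ind(\alpha,\psi)$.

Our first problem is to bound $\iota$ and to compare it with the number of rounds.
Our second problem is to compute $\iota$.

Throughout, $n$ is the size of $\mA\cup\Gamma$ and $s$ is the number of
occurrences of the star in it. The set $F$ consists of the Fischer-Ladner closure
of the formulas in $\mA$ and $\Gamma$, together with $\overline\varphi$ for each
member $\varphi$ of that closure. It has $O(n)$ elements. It contains at most $s$
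eventualities, since the recursive definition of the closure visits each
occurrence of a subprogram once. A formula is \emph{flat} if it is built from
members of $F$ and propositions by Boolean connectives and modalities with atomic
programs.

\section{Bounds on the Number of Inductions}\label{sec:bounds}

We recall what we need from~\cite{NS}. The nodes of an ``and-or'' graph for
$(X,\Gamma)$ are labelled by sets of formulas, the root by $X\cup\Gamma$. An
``or''-node either detects a clash, and has the successor $\{\bot\}$, or
decomposes one formula according to its main connective or program operator.
Between two ``and''-nodes, a formula that is not a diamond is decomposed at most
once. All diamonds of an ``and''-node $Y$ have the form $\D\sigma\varphi$, and each
of them gives a successor
$\{\varphi\}\cup\{\psi\mid[\sigma]\psi\in Y\}\cup\Gamma$. A \emph{trace} follows a
diamond through its decompositions along a path of the graph.

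Algorithm~1 of~\cite{NS} first deletes $\{\bot\}$. Deletions are always
propagated: an ``and''-node is deleted with any of its successors, and an
``or''-node with the last of them. In each round the algorithm deletes every node
that has a diamond from which no trace through the remaining nodes leads to a
non-diamond. It answers ``unsatisfiable'' when the root is deleted.

\begin{theorem}\label{thm:rounds}
If Algorithm~1 of~\cite{NS} answers ``unsatisfiable'' for $(X,\Gamma)$ after $r$
rounds, then $(X,\Gamma)$ has a refutation with at most $s(r+1)$ inductions, all on
Boolean combinations of members of $F$.
\end{theorem}

\begin{theorem}\label{thm:stars}
If $(\mA,\Gamma)$ is unsatisfiable, then $\iota(\mA,\Gamma)\le s$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:bounds}. We now show that the bound
of Theorem~\ref{thm:stars} is exact, and that flat formulas are far from achieving
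it.

\begin{theorem}\label{thm:tight}
For $s\ge1$ let $\Gamma=\{\lnot q_i\lor[\sigma]q_i\mid 1\le i\le s\}$ and
$X=\{\bigvee_{i}(q_i\land\D{\sigma^*}\lnot q_i)\}$. Then $\iota(X,\Gamma)=s$.
\end{theorem}
\begin{proof}
The inductions $\Ind(\sigma,q_i)$ suffice. For the lower bound, define $\mN_i$ with
states $x,y_1,\dots,y_s$. At $x$ only $q_i$ holds, and at $y_j$ all $q_l$ with
$l\ne j$ hold. There are $\sigma$-edges from $x$ to $x$ and to every $y_j$ with
$j\ne i$. The relation for $\sigma^*$ consists of the identity and all pairs
$(x,y_j)$, including $(x,y_i)$. Thanks to the loop at $x$, this is a pseudo-model.
It validates $\Gamma$ and satisfies $X$ at $x$.

A refutation must therefore contain an induction that fails in $\mN_i$. It has the
form $\Ind(\sigma,\psi)$ and fails at $x$, so $\psi$ is false at $y_i$ and true at
all other $y_j$. The truth of $\psi$ at $y_j$ does not depend on $i$. Hence
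different $i$ need different inductions.\qed
\end{proof}

\begin{theorem}\label{thm:flat}
For every $m\ge1$ there is a TBox $\Gamma_m$ of size $O(m)$, with one occurrence of
the star, such that $\iota(\{\top\},\Gamma_m)=1$ but every refutation with
inductions on flat formulas only contains at least $2^m-1$ of them. Algorithm~1
of~\cite{NS} performs at least $2^m-2$ rounds on every ``and-or'' graph for this
input.
\end{theorem}
\begin{proof}
Propositions $c_1,\dots,c_m$ give each state a value in $\{0,\dots,2^m-1\}$. Let
$\Gamma_m$ contain $\D{\sigma^*}p$ and say that:
\begin{itemize}
\item all $\sigma$-successors of a $\lnot p$-state have the same value as that
state;
\item a $p$-state has a positive value $j$, it satisfies $\D\tau\lnot p$, and all
its $\tau$-successors have the value $j-1$.
\end{itemize}
With auxiliary propositions for the borrow bits, this takes $O(m)$ symbols and no
further star. In a Kripke model, a $p$-state of value $j$ yields a $\lnot p$-state
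of value $j-1$, and then a $p$-state of value $j-1$. So $\Gamma_m$ has no Kripke
model, and $\iota\le1$ by Theorem~\ref{thm:stars}.

For $d\ge0$ and $0\le i\le2^m-2$, define a pseudo-model $\mN_i$ as follows. It has a
$\lnot p$-state $u_{i,0}$ of value $i$ with a $\sigma$-loop. For each $j$ with
$i<j<2^m$, it has a $\sigma$-path $u_{j,0},\dots,u_{j,d},v_j$ of states of value
$j$, with $p$ true only at $v_j$. Each $v_j$ has a $\tau$-edge to $u_{j-1,0}$ and
$\sigma$-edges to all states. The program $\sigma^*$ denotes the full relation,
which is allowed because every state has a $\sigma$-successor. Then $\mN_i$
validates $\Gamma_m$, so $\iota=1$.

Consider a refutation with inductions on flat formulas. In each $\mN_i$ we may
replace $\D{\sigma^*}p$ by $\top$ and $[\sigma^*]\lnot p$ by $\bot$ in these
formulas, which makes them star-free. Let $d$ bound the modal depth of the
results. If $\Ind(\sigma,\psi)$ fails in $\mN_i$, then $\psi$ defines a nonempty
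proper $\sigma$-closed set, and the only such set is $\{u_{i,0}\}$. For $i<j$, the
state $u_{j,0}$ looks the same up to depth $d$ in $\mN_i$ and in $\mN_j$. So if the
induction fails in $\mN_j$, then $\psi$ holds at $u_{j,0}$ in $\mN_i$, and the
induction does not fail in $\mN_i$. Thus each of the $2^m-1$ pseudo-models needs an
induction of its own. The claim about rounds follows from
Theorem~\ref{thm:rounds}.\qed
\end{proof}

\section{Certificates for the Number of Inductions}\label{sec:cert}

In Theorem~\ref{thm:flat} exponentially many inductions can be fused into one,
while in Theorem~\ref{thm:tight} no two can. In the second case the induction
formulas must disagree on the states $y_j$, which are consistent. In the first case
they disagree only on states that will be refuted. The definitions below turn this
observation into an exact criterion.

A \emph{type} is a set $t$ with $\Gamma\subseteq t\subseteq F$ and $\bot\notin t$
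that contains exactly one of $\varphi,\overline\varphi$ for each $\varphi\in F$,
respects $\land$ and $\lor$, and satisfies the following for the diamonds of $F$:
\[
\begin{array}{rcl}
\D{\alpha;\beta}\varphi\in t&\text{ iff }&\D\alpha\D\beta\varphi\in t\\
\D{\alpha\cup\beta}\varphi\in t&\text{ iff }&
 \D\alpha\varphi\in t\text{ or }\D\beta\varphi\in t\\
\D{\psi?}\varphi\in t&\text{ iff }&\psi\in t\text{ and }\varphi\in t\\
\D{\alpha^*}\varphi\in t&\text{ iff }&
 \varphi\in t\text{ or }\D\alpha\D{\alpha^*}\varphi\in t.
\end{array}
\]
The dual conditions for boxes follow. There are $2^{O(n)}$ types.

By a \emph{subprogram} we mean a program that occurs in $\mA\cup\Gamma$, possibly
inside another program or a test. It is \emph{basic} if it is atomic or of the form
$\alpha^*$. A pair $(t,t')$ of types is \emph{$\sigma$-compatible} if
$[\sigma]\varphi\in t$ implies $\varphi\in t'$. It is \emph{$\alpha^*$-compatible}
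if $[\alpha^*]\varphi\in t$ implies $[\alpha^*]\varphi\in t'$.

A \emph{diagram} $K$ consists of a set of points, which may be empty or infinite, a
type $\tp(x)$ for each point $x$, and a set of \emph{$\beta$-edges} for each basic
$\beta$. The types of the two ends of a $\beta$-edge must be $\beta$-compatible. For
every subprogram $\gamma$ we define a relation $R_\gamma$ on the points:
\begin{itemize}
\item $R_\sigma$ is the set of $\sigma$-edges, and
$R_{\varphi?}=\{(x,x)\mid\varphi\in\tp(x)\}$;
\item $R_{\alpha;\beta}=R_\alpha\circ R_\beta$ and
$R_{\alpha\cup\beta}=R_\alpha\cup R_\beta$;
\item $R_{\alpha^*}$ is the reflexive transitive closure of the union of $R_\alpha$
and the set of $\alpha^*$-edges.
\end{itemize}

Fix a list $\alpha_1^*,\dots,\alpha_k^*$ of basic programs, with repetitions
allowed. A \emph{diagram with $k$ colours} is a diagram $K$ together with sets
$Q_1,\dots,Q_k$ of points, where $Q_j$ is closed under $R_{\alpha_j}$. One should
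think of $Q_j$ as the truth set of the $j$th induction formula.

An \emph{extension} of $K$ is a diagram obtained by adding \emph{new points}, at
most one of each type, and \emph{new edges}, all of which start at new points. It is
\emph{safe} if the following conditions hold in it.
\begin{description}
\item[(E1)] If $x$ is a new point and $\D\beta\varphi\in\tp(x)$ with $\beta$ basic,
then $(x,y)\in R_\beta$ for some $y$ with $\varphi\in\tp(y)$.
\item[(E2)] Every new $\alpha^*$-edge $(x,y)$ with $x\ne y$ belongs to
$R_\alpha\circ R_{\alpha^*}$.
\item[(E3)] Let $1\le j\le k$ and let $(x,y)$ be a new $\alpha_j^*$-edge. Let
$Z_j(x)$ consist of $Q_j$ and the points reachable from $x$ by zero or more
$R_{\alpha_j}$-steps. Then $y\in Z_j(x)$ or $Z_j(x)\cap K\ne Q_j$.
\end{description}
Condition (E3) says that no new edge violates the $j$th induction, however its
formula behaves on the new points.

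Each condition concerns one new point or one new edge, and stays true when further
new points and edges are added. So, identifying new points of the same type, the
union of all safe extensions is safe. We denote it by $\Lambda(K)$.

A \emph{certificate} is a diagram $K$ with colours such that:
\begin{itemize}
\item the points of $K$ are types, and $\tp(t)=t$;
\item $\Lambda(K)$ \emph{folds into} $K$: the type of every new point is a point of
$K$, and for every new $\beta$-edge $(x,y)$ the pair $(\tp(x),\tp(y))$ is a
$\beta$-edge of $K$.
\end{itemize}
A diagram \emph{excludes} $\mA$ if there is no map $h$ from individuals to its points
such that $\varphi\in\tp(h(a))$ for all $(a:\varphi)\in\mA$ and $(h(a),h(b))$ is a
$\sigma$-edge for all $\sigma(a,b)\in\mA$.

\begin{theorem}[Soundness and Completeness of Certificates]\label{thm:cert}
We have $\iota(\mA,\Gamma)\le k$ iff some certificate with at most $k$ colours
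excludes $\mA$. In that case the induction formulas can be chosen of size
$2^{O(n)}$.
\end{theorem}

The proof is given in Appendix~\ref{app:cert}.

\begin{example}
Suppose that $\Gamma$ itself has no Kripke model. List every starred subprogram
once, and let $K$ be empty. In a safe extension, (E3) makes $R_{\alpha^*}$ the
reflexive transitive closure of $R_\alpha$. A nonempty safe extension would thus be
a Kripke model of $\Gamma$, by Lemma~\ref{lem:truth}. Hence $K$ is a certificate,
and it excludes every ABox. So a form of Gentzen's theorem survives: an
inconsistent TBox needs only one induction for each \emph{distinct} starred program.
\end{example}

\section{Deciding the Number of Inductions}\label{sec:dp}

\subsection{Checking Whether $k$ Inductions Suffice}

Consider the following nondeterministic algorithm with input $\mA$, $\Gamma$, $k$.
\begin{enumerate}
\item Guess a list of at most $\min(k,s)$ starred subprograms, and a diagram $K$
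with colours for this list whose points are types.
\item Let $V$ be the extension of $K$ by all types and all compatible new edges.
\item While some new point or new edge of $V$ violates (E1), (E2) or (E3), delete
it. A point is deleted together with its incident edges.
\item Accept if $V$ folds into $K$ and $K$ excludes $\mA$.
\end{enumerate}

\begin{lemma}\label{lem:upper}
The algorithm runs in time $2^{O(n^2)}$, and it has an accepting run iff
$\iota(\mA,\Gamma)\le k$.
\end{lemma}
\begin{proof}
Step~3 never deletes an element of a safe extension, so it ends with $V=\Lambda(K)$.
Steps 1--3 take polynomial time in $2^{|F|}$, and Step~4 examines $2^{O(n^2)}$ maps.
By Theorem~\ref{thm:stars}, $\iota\le k$ iff $\iota\le\min(k,s)$. Now apply
Theorem~\ref{thm:cert}.\qed
\end{proof}

\begin{theorem}\label{thm:main}
The function $\iota$ is computable. Deciding whether $\iota(\mA,\Gamma)\le k$ is
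\NEXP-complete, both when $k$ is part of the input and for each fixed $k\ge1$.
Hardness holds already for unsatisfiable inputs whose ABox has one assertion.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:upper}, only hardness remains. We reduce from oracle
3-satisfiability, which is \NEXP-complete~\cite{BFL}. An instance is a Boolean
formula $B(\bar z,\bar b_1,\bar b_2,\bar b_3,d_1,d_2,d_3)$, where each $\bar b_h$ is
a tuple of $m$ variables. The question is whether there is an \emph{oracle}, that is,
a function $A:\{0,1\}^m\to\{0,1\}$ such that $B$ is true under every assignment with
$d_h=A(\bar b_h)$ for $h=1,2,3$.

Let $k=1$ first. Propositions $\bar c=c_1,\dots,c_m$ give each state an
\emph{index}. Let $\Gamma$ say that the propositions $\yes$, $\no$, $\leaf$, $g$ are
pairwise exclusive, and let it contain the NNFs of
\[
\begin{array}{c}
c_l\to[\sigma^*]c_l,\qquad\lnot c_l\to[\sigma^*]\lnot c_l,\qquad
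\leaf\to[\sigma]\bot,\\[.3ex]
\yes\to[\sigma]\yes\land\D{\sigma^*}\leaf,\qquad
\no\to[\sigma](\no\lor\leaf)\land\D{\sigma^*}g .
\end{array}
\]
Let $\mA=\{a:\varphi\}$, where $\varphi$ is the NNF of the conjunction of $\lnot B$
and, for all $h$ and $l$,
\[
\D{\tau_h}\top,\quad d_h\to[\tau_h]\yes,\quad\lnot d_h\to[\tau_h]\no,\quad
b_{h,l}\to[\tau_h]c_l,\quad\lnot b_{h,l}\to[\tau_h]\lnot c_l .
\]
The two inductions for $\sigma$ on $\yes$ and on $\no\lor\leaf$ always refute this
input. We claim that one induction suffices iff there is an oracle.

Let $A$ be an oracle, written as a Boolean formula, and put
\[
\psi=\yes\lor((\no\lor\leaf)\land A(\bar c)).
\]
In a pseudo-model that validates $\Gamma$ and $\Ind(\sigma,\psi)$, the truth set of
$\psi$ is $\sigma$-closed, and hence $\sigma^*$-closed. A $\yes$-state of index
$\bar b$ has a $\sigma^*$-successor that is a leaf of index $\bar b$. This leaf
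satisfies $\psi$, so $A(\bar b)=1$. A $\no$-state of index $\bar b$ has a
$\sigma^*$-successor satisfying $g$, where $\psi$ is false, so $A(\bar b)=0$. At a
state satisfying $\varphi$ we would therefore have $d_h=A(\bar b_h)$ for all $h$,
which contradicts $\lnot B$.

Conversely, let $\Ind(\alpha,\psi)$ suffice. Let $z_{\bar b}$ be a leaf of index
$\bar b$ with no outgoing edges, and let $A(\bar b)$ be the truth value of $\psi$
there. Suppose that $A$ is not an oracle. Take a state $w$ whose valuation falsifies
$B$ and has $d_h=A(\bar b_h)$ for all $h$. Give it a $\tau_h$-successor $x_h$ of index
$\bar b_h$ with a $\sigma$-loop.
\begin{itemize}
\item If $d_h=1$, make $x_h$ a $\yes$-state, and add the pair $(x_h,z_{\bar b_h})$ to
$\sigma^*$.
\item If $d_h=0$, make $x_h$ a $\no$-state with a $\sigma$-edge to $z_{\bar b_h}$. Add
to $\sigma^*$ a pair leading from $x_h$ to a $g$-state of the same index with no
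outgoing edges.
\end{itemize}
This is a pseudo-model of $\Gamma$ in which $w$ satisfies $\varphi$. The induction can
fail only if $\alpha=\sigma$, and only at some $x_h$. If $d_h=1$, then $\psi$ holds at
$z_{\bar b_h}$, so $\psi\to[\sigma^*]\psi$ holds at $x_h$. If $d_h=0$, then $\psi$ is
false at a $\sigma$-successor of $x_h$, so the antecedent of the induction is false at
$x_h$. Thus the induction is valid, contrary to Lemma~\ref{lem:canon}.

For $k>1$, take fresh $q_i$ and $\sigma_i$ for $1\le i<k$. Add
$\lnot q_i\lor[\sigma_i]q_i$ to $\Gamma$, and add the disjuncts
$q_i\land\D{\sigma_i^*}\lnot q_i$ to $\varphi$. One induction for $\sigma_i$ refutes the
$i$th disjunct, and the two-state pseudo-model of Theorem~\ref{thm:tight} (for $s=1$)
shows that one is necessary. Inductions for $\sigma_i$ are valid in the pseudo-models
built above. So $k$ inductions suffice iff there is an oracle.\qed
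\end{proof}

\subsection{On Data Complexity}

Following~\cite{NS}, we now fix $\Gamma$ and vary the data. The ABox is then assumed
to contain only assertions $a:p$ and $\sigma(a,b)$, here with $p$ and $\sigma$ occurring
in $\Gamma$. The set $F$ and the basic programs no longer depend on $\mA$, and neither
do the inductions constructed for Theorem~\ref{thm:stars}. So one set of at most $s$
inductions refutes every such ABox that is inconsistent with $\Gamma$.

\begin{theorem}
For fixed $\Gamma$ and $k$, and ABoxes of the above form, deciding whether
$\iota(\mA,\Gamma)\le k$ is in coNP. For some $\Gamma$ it is coNP-complete for every $k$.
\end{theorem}
\begin{proof}
There is a fixed finite list of certificates with at most $k$ colours. We have
$\iota>k$ iff none of them excludes $\mA$, which is verified by guessing one map for
each. For hardness, let $\Gamma$ consist of $p_1\lor p_2\lor p_3$ and the formulas
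$\lnot p_i\lor[\sigma]\lnot p_i$, and let $\mA$ list the edges of a graph. By
Theorem~\ref{thm:stars}, $\iota=0$ if the graph is not 3-colourable. Otherwise
$\iota=\infty$.\qed
\end{proof}

\section{Conclusions}\label{sec:conc}

The global consistency check of~\cite{NS} may run for exponentially many rounds. This
is not an accident of the algorithm, since any proof confined to flat induction
formulas may need exponentially many inductions as well. With unrestricted formulas,
the worst case drops to exactly one induction per occurrence of the star. The least
number of inductions for a given input is the least number of colours in a
certificate that excludes it, and the associated decision problem is \NEXP-complete.

The proofs of Theorems~\ref{thm:stars} and~\ref{thm:cert} use the transitivity axiom.
The lower bounds on the number of inductions remain true without it, because the
system only becomes weaker. We leave open whether the induction number of that weaker
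system is computable.

\begin{thebibliography}{99}
\bibitem{BFL} L.~Babai, L.~Fortnow, C.~Lund. Non-deterministic exponential time has
two-prover interactive protocols. \emph{Computational Complexity} 1:3--40, 1991.
\bibitem{DB} C.~Doczkal, J.~Bard. Completeness and decidability of converse PDL in the
constructive type theory of Coq. \emph{Proc.\ CPP}, 2018.
\bibitem{ER} P.~Erd\H{o}s, R.~Rado. A partition calculus in set theory.
\emph{Bull.\ Amer.\ Math.\ Soc.} 62:427--489, 1956.
\bibitem{FL} M.J.~Fischer, R.E.~Ladner. Propositional dynamic logic of regular programs.
\emph{J.\ Comput.\ Syst.\ Sci.} 18:194--211, 1979.
\bibitem{Gentzen} G.~Gentzen. Zusammenfassung von mehreren vollst\"andigen Induktionen
zu einer einzigen. \emph{Arch.\ math.\ Logik Grundlagenforsch.} 2:1--3, 1954.
\bibitem{GW} R.~Gor\'e, F.~Widmann. Optimal and cut-free tableaux for propositional
dynamic logic with converse. arXiv:1002.0172, 2010.
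\bibitem{HKT} D.~Harel, D.~Kozen, J.~Tiuryn. \emph{Dynamic Logic}. MIT Press, 2000.
\bibitem{HW} S.~Hetzl, T.L.~Wong. Some observations on the logical foundations of
inductive theorem proving. \emph{Log.\ Methods Comput.\ Sci.} 13(4), 2017.
\bibitem{KS} M.~Kaminski, G.~Smolka. Correctness of an incremental and worst-case optimal
decision procedure for modal logic with eventualities. arXiv:1209.1248, 2012.
\bibitem{KP} D.~Kozen, R.~Parikh. An elementary proof of the completeness of PDL.
\emph{Theor.\ Comput.\ Sci.} 14:113--118, 1981.
\bibitem{NS} L.A.~Nguyen, A.~Sza{\l}as. Optimal tableau decision procedures for PDL.
arXiv:0904.0721, 2009.
\bibitem{Parikh} R.~Parikh. The completeness of propositional dynamic logic.
\emph{Proc.\ MFCS}, LNCS 64, 1978.
\bibitem{Pratt79} V.R.~Pratt. Models of program logics. \emph{Proc.\ FOCS}, 1979.
\bibitem{Pratt80} V.R.~Pratt. A near-optimal method for reasoning about action.
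\emph{J.\ Comput.\ Syst.\ Sci.} 20:231--254, 1980.
\bibitem{Segerberg} K.~Segerberg. A completeness theorem in the modal logic of programs.
\emph{Banach Center Publications} 9:31--46, 1982.
\bibitem{WZ} F.~Wolter, M.~Zakharyaschev. Undecidability of the unification and
admissibility problems for modal and description logics.
\emph{ACM Trans.\ Comput.\ Log.} 9(4), 2008.
\end{thebibliography}

\appendix

\section{Proofs of the Upper Bounds}\label{app:bounds}

\subsection{Diagrams and Pseudo-Models}

Let $\mN$ be a pseudo-model that validates $\Gamma$. The set $\tp(w)$ of members of $F$
true at a state $w$ is a type, and the formula $\bigwedge t$ expresses that $\tp(w)=t$.
If $\beta$ is basic and $(w,w')\in\beta^\mN$, then $(\tp(w),\tp(w'))$ is
$\beta$-compatible.

Let $\beta_1,\dots,\beta_l$ be the basic programs and put
$U=(\top?\cup\beta_1\cup\dots\cup\beta_l)^*$. The \emph{cone} of $w$ is
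$C(w)=\{u\mid(w,u)\in U^\mN\}$. It contains $w$. By transitivity, it is closed under all
subprograms, and $u\in C(w)$ implies $C(u)\subseteq C(w)$.

In the other direction, a diagram $K$ gives a structure $\mN_K$ on its points. A
proposition $p$ holds at $x$ iff $p\in\tp(x)$, every basic $\beta$ denotes $R_\beta$, and
all other stars are standard.

\begin{lemma}\label{lem:truth}
Suppose that (E1) and (E2) hold for all points and edges of $K$. Then $\mN_K$ is a
pseudo-model, every subprogram $\gamma$ denotes $R_\gamma$ in it, and a formula of $F$ is
true at $x$ iff it belongs to $\tp(x)$.
\end{lemma}
\begin{proof}
We show by induction on $\gamma$ that, for $\D\gamma\varphi\in F$,
\[
\D\gamma\varphi\in\tp(x)\quad\text{iff}\quad
\varphi\in\tp(y)\text{ for some }y\text{ with }(x,y)\in R_\gamma .
\]
For composition, union and tests this follows from the definition of a type. For basic
$\gamma$, the ``only if'' part is (E1). For atomic $\gamma$, the ``if'' part is
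compatibility. Let $\gamma=\alpha^*$ and $[\alpha^*]\overline\varphi\in\tp(x)$. This
formula is preserved along $\alpha^*$-edges by compatibility, and along $R_\alpha$ by the
inductive hypothesis for $\D\alpha\D{\alpha^*}\varphi$. So
$\overline\varphi\in\tp(y)$ whenever $(x,y)\in R_{\alpha^*}$.

The claims about subprograms and formulas now follow by simultaneous structural
induction. The relation $R_{\alpha^*}$ is transitive and contains
$\mathit{Id}\cup(R_\alpha\circ R_{\alpha^*})$. For the reverse inclusion, consider the
first step of a shortest path between two distinct points. It is in $R_\alpha$ or, by
(E2), in $R_\alpha\circ R_{\alpha^*}$.\qed
\end{proof}

\subsection{Elimination of Types}

We use Pratt's elimination~\cite{Pratt79}, with productive traces as in~\cite{NS}. The
\emph{trace graph} of a set $S$ of types has the nodes $(t,\varphi)$ with
$\varphi\in t\in S$. It has the following edges, whenever both ends are nodes:
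\begin{itemize}
\item from $(t,\D{\alpha;\beta}\varphi)$ to $(t,\D\alpha\D\beta\varphi)$, and from
$(t,\D{\psi?}\varphi)$ to $(t,\varphi)$;
\item from $(t,\D{\alpha\cup\beta}\varphi)$ to $(t,\D\alpha\varphi)$ and to
$(t,\D\beta\varphi)$;
\item from $(t,\D{\alpha^*}\varphi)$ to $(t,\varphi)$ and to
$(t,\D\alpha\D{\alpha^*}\varphi)$;
\item from $(t,\D\sigma\varphi)$ to $(t',\varphi)$, if $(t,t')$ is $\sigma$-compatible.
\end{itemize}
A node is \emph{$S$-productive} if a path, possibly empty, leads from it to a node whose
formula is not a diamond.

Call $S$ \emph{pruned} if every node $(t,\D\sigma\varphi)$ has a successor. Let $S_0$ be
the greatest pruned set of types. Let $S_{i+1}$ be the greatest pruned set of types
$t\in S_i$ such that all nodes $(t,\varphi)$ are $S_i$-productive. Fix $\rho$ with
$S_{\rho+1}=S_\rho$.

\begin{lemma}\label{lem:pratt}
The set $S_\rho$, with all compatible atomic edges, is a Kripke model (if nonempty) in
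which every type is true at itself.
\end{lemma}
\begin{proof}
Regard it as a diagram without $\alpha^*$-edges. By induction on its length, a path from
$(t,\D\gamma\varphi)$ to a non-diamond passes through a node $(t',\varphi)$ with
$(t,t')\in R_\gamma$. So (E1) holds, and Lemma~\ref{lem:truth} applies.\qed
\end{proof}

For an eventuality $e\in F$, let $\theta_{e,i}$ be the disjunction of the formulas
$\bigwedge t$ over all types $t$ for which $(t,e)$ is not an $S_i$-productive node. This
includes the types that do not contain $e$.

\begin{lemma}\label{lem:round}
Let $\mN$ validate $\Gamma$, and let $W$ be a set of states that is closed under all
subprograms and whose types lie in $S_i$. Suppose that, for every eventuality
$e=\D{\alpha^*}\varphi$ of $F$, $\mN$ validates some $\Ind(\alpha,\psi)$ where $\psi$ agrees
with $\theta_{e,i}$ on $W$. Then the types of $W$ lie in $S_{i+1}$.
\end{lemma}
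\begin{proof}
Call $\varphi$ \emph{productive at} $w\in W$ if $(\tp(w),\varphi)$ is an $S_i$-productive
node. We prove the following by induction on $\gamma$: if $\D\gamma\varphi\in F$,
$w\in W$, $(w,w')\in\gamma^\mN$ and $\varphi$ is productive at $w'$, then $\D\gamma\varphi$
is productive at $w$.

All cases but the star are immediate from the definition of the edges. Let
$\gamma=\alpha^*$ and $e=\D{\alpha^*}\varphi$, and let $Z$ be the set of states of $W$ at
which $e$ is not productive. If $e$ is productive at an $\alpha$-successor of $u\in W$, then
by the inductive hypothesis $\D\alpha e$ is productive at $u$, and so is $e$. Thus $Z$ is
$\alpha$-closed. Since $Z=\psi^\mN\cap W$ and $W$ is $\alpha^*$-closed, $\Ind(\alpha,\psi)$
makes $Z$ closed under $\alpha^*$. As $\varphi$ is productive at $w'$, we have $w'\notin Z$.
Hence $w\notin Z$.

By induction on the number of leading diamonds, every formula of $F$ true at a state of $W$
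is productive there. Finally, the set of types of $W$ is pruned.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rounds}}

A node of the ``and-or'' graph is \emph{covered by} $S$ if its label is a subset of a type
in $S$. We claim that no node covered by $S_{i+1}$ is deleted by the end of round $i$.

For pruned $S$, the node $\{\bot\}$ is not covered, a covered ``or''-node has a covered
successor, and all successors of a covered ``and''-node are covered. So propagation never
deletes the first covered node. This settles $i=0$. For the inductive step, let the label of
$v$ be contained in $t\in S_{i+2}$, and let $\delta$ be a diamond of this label. It suffices
to find a trace from $\delta$ at $v$ to a non-diamond, through nodes covered by $S_{i+1}$.

Give each pair $(t',\varphi)$ with $\varphi\in t'\in S_{i+1}$ a \emph{weight}. If the pair is
$S_{i+1}$-productive, this is its distance to a non-diamond in the trace graph of $S_{i+1}$.
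Otherwise it is $\omega$ plus that distance in the trace graph of $S_0$, which is finite
because $t'\in S_1$. The weight of $(t,\delta)$ is finite.

Walk from $v$, following the trace of $\delta$ and keeping a type of $S_{i+1}$ that contains
the current label.
\begin{itemize}
\item At an ``or''-node, keep the type and choose a successor contained in it. If the
decomposed formula is a diamond, choose the decomposition that lowers its weight.
\item At an ``and''-node, follow the traced formula $\D\sigma\varphi$, and pass to a
$\sigma$-compatible type of $S_{i+1}$ in which $\varphi$ has smaller weight.
\end{itemize}
The weight of the traced formula never rises, and it drops at each ``and''-node. The walk
cannot stay among ``or''-nodes forever. Indeed, each non-diamond is decomposed at most once
there, and every other step replaces a diamond by at most two formulas that are smaller in
the lexicographic order on (nesting depth of tests, weight). So the traced formula becomes a
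non-diamond, and the claim follows.

The root is deleted by the end of round $r$, so no type of $S_{r+1}$ contains $X$. Take the
inductions $\Ind(\alpha,\theta_{e,i})$ for all $e=\D{\alpha^*}\varphi\in F$ and $0\le i\le r$.
The types of a pseudo-model of $\Gamma$ form a pruned set, so they lie in $S_0$. If it
validates these inductions, its types lie in $S_{r+1}$ by Lemma~\ref{lem:round}, so it does
not satisfy $X$. Lemma~\ref{lem:canon} gives the refutation.\qed

\subsection{Proof of Theorem~\ref{thm:stars}}

As in Gentzen's argument, we fuse inductions by a case distinction. A modal formula cannot
make all states choose the same case, so we look for a cone in which the remaining
disagreement is harmless.

In a pseudo-model of $\Gamma$, the \emph{level} of $w$ is the greatest $i\le\rho$ such that all
types of $C(w)$ lie in $S_i$. Using $[U]$, we write a formula $\lambda_i$ saying that the level
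is $i$. For every $e=\D{\alpha^*}\varphi\in F$ take the induction $\Ind(\alpha,\psi_e)$, where
\[
\psi_e=\bigvee_{i\le\rho}(\lambda_i\land\theta_{e,i}).
\]
Let $\mN$ validate $\Gamma$ and these inductions. Suppose that some state has level below
$\rho$, and choose $w$ of the greatest such level $i$. Every state of $C(w)$ has level $i$ or
$\rho$. At a state of level $\rho$ the type lies in $S_\rho$, so each of $\theta_{e,i}$ and
$\theta_{e,\rho}$ holds there iff $e$ is false. Hence $\psi_e$ agrees with $\theta_{e,i}$ on
$C(w)$. By Lemma~\ref{lem:round} the level of $w$ exceeds $i$, a contradiction.

So all types of $\mN$ lie in $S_\rho$. If $\mN$ satisfied $\mA$, then replacing each state by its
type would satisfy $\mA$ in the Kripke model of Lemma~\ref{lem:pratt}. This is impossible, and
Lemma~\ref{lem:canon} gives a refutation with at most $s$ inductions.\qed

\section{Soundness and Completeness of Certificates}\label{app:cert}

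\subsection{Soundness}

\begin{lemma}[Soundness]
If a certificate $K$ for the list $\alpha_1^*,\dots,\alpha_k^*$ excludes $\mA$, then
$(\mA,\Gamma)$ is refuted by inductions $\Ind(\alpha_j,\psi_j)$, $1\le j\le k$, with $\psi_j$ of
size $2^{O(n)}$.
\end{lemma}
\begin{proof}
Let $V_0\supset V_1\supset\dots\supset V_z=\Lambda(K)$ be the extensions produced by Steps 2
and~3 of the algorithm of Section~\ref{sec:dp}, so that $z=2^{O(n)}$. For each $i<z$ fix the
violation that causes the deletion from $V_i$. If it is a violation of (E3) by an
$\alpha_j^*$-edge $(x,y)$, let $Y_i$ be the set $Z_j(x)$ computed in $V_i$. Then $Y_i$ is closed
under $R_{\alpha_j}$ in $V_i$, it contains $x$ but not $y$, and $Y_i\cap K=Q_j$. For the other
$i$ let $Y_i=\emptyset$.

We define some notions for a state $w$ of a pseudo-model $\mN$ of $\Gamma$.
\begin{itemize}
\item $w$ is \emph{legal} if $\tp(w)\in K$ and, for all basic $\beta$ and $(w,w')\in\beta^\mN$,
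the pair $(\tp(w),\tp(w'))$ is a $\beta$-edge of $K$.
\item $w$ is \emph{clean} if all states of $C(w)$ are legal, and \emph{dirty} otherwise.
\item $f(w)$ is the point $\tp(w)$ of $K$ if $w$ is clean, and the new point of type $\tp(w)$ if
$w$ is dirty.
\item $V(w)$ is the extension of $K$ whose new points are the $f(u)$ for dirty $u\in C(w)$, and
whose new $\beta$-edges are the $(f(u),f(u'))$ for such $u$ and $(u,u')\in\beta^\mN$.
\item The \emph{stage} of $w$ is the greatest $i$ with $V(w)\subseteq V_i$.
\end{itemize}
Legality is expressed by a formula using the formulas $\bigwedge t$ and the boxes $[\beta]$.
Prefixing it with $[U]$ expresses cleanness. This gives formulas $\chi_x$ expressing $f(w)=x$.
A new point $x$ belongs to $V(w)$ iff $\D U\chi_x$ holds at $w$, and a new $\beta$-edge $(x,y)$
belongs to $V(w)$ iff $\D U(\chi_x\land\D\beta\chi_y)$ does. So the stage is expressible as well.
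All these formulas have size $2^{O(n)}$ and do not depend on $\mN$. Let $\psi_j$ say:
\begin{quote}
$w$ is clean and $f(w)\in Q_j$, or $w$ is dirty, has some stage $i<z$, and $f(w)\in Y_i$.
\end{quote}

Let $\mN$ validate $\Gamma$ and all $\Ind(\alpha_j,\psi_j)$, and suppose that it has a dirty
state. Choose a dirty $w$ of greatest stage $i$. Its cone contains an illegal state, which is
dirty, so $V(w)$ does not fold into $K$. As $V_z$ does fold into $K$, we have $i<z$. For dirty
$u\in C(w)$ we have $V(u)\subseteq V(w)$, so $u$ also has stage $i$.

The map $f$ sends $C(w)$ into $V_i$ and preserves types. It sends pairs in $\beta^\mN$ to
$\beta$-edges, for every basic $\beta$. For pairs that start at a clean state, this holds because
that state is legal and its successors are clean. Hence $f$ sends $\gamma^\mN$ into $R_\gamma$ for
every subprogram $\gamma$. Since $\mN$ is a pseudo-model, it follows that the new points and edges
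of $V(w)$ satisfy (E1) and (E2) in $V_i$.

As $V(w)\not\subseteq V_{i+1}$, the point or edge whose violation we fixed for $V_i$ belongs to
$V(w)$. So it is an $\alpha_j^*$-edge violating (E3). It has the form $(f(u),f(u'))$ with
$u\in C(w)$ and $(u,u')\in(\alpha_j^*)^\mN$. Because $Y_i\cap K=Q_j$ and all dirty states of $C(w)$
have stage $i$, the formula $\psi_j$ holds in $C(w)$ exactly on the preimage of $Y_i$. This set is
$\alpha_j$-closed and contains $u$ but not $u'$. Thus $\Ind(\alp ha_j,\psi_j)$ fails at $u$, a
contradiction.

Therefore all states of $\mN$ are legal. Since $K$ excludes $\mA$, the pseudo-model $\mN$ does not
satisfy $\mA$, and Lemma~\ref{lem:canon} applies.\qed
\end{proof}

\subsection{Completeness}

An arbitrary induction formula need not depend on the type of a state alone. We build a
pseudo-model in so many layers that the formulas behave in the same way on infinitely many of
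them. We use the following case of the Erd\H{o}s--Rado theorem~\cite{ER}: for
$\kappa=(2^{\aleph_0})^+$, every partition of the two-element subsets of $\kappa$ into finitely
many classes has an uncountable subset of $\kappa$ all of whose pairs lie in one class.

\begin{lemma}[Completeness]
If $\iota(\mA,\Gamma)\le k$, then some certificate with at most $k$ colours excludes $\mA$.
\end{lemma}
\begin{proof}
Let $I$ be a set of at most $k$ inductions that refutes $(\mA,\Gamma)$. Let
$\Ind(\alpha_j,\psi_j)$, for $1\le j\le k'$, be those of its members whose program $\alpha_j^*$ is
basic. The other members are valid in every pseudo-model of the form $\mN_K$.

\paragraph{The tower.}
Define diagrams $T_\mu$ for ordinals $\mu\le\kappa$. Let $T_0$ be empty, and take unions at limit
ordinals. Colour $T_\mu$ by letting $Q_j$ be the truth set of $\psi_j^\circ$ in $\mN_{T_\mu}$, where
$\psi_j^\circ$ is formed with $\alpha_j$, and put $T_{\mu+1}=\Lambda(T_\mu)$. The points added at
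this step form \emph{layer} $\mu$.

Conditions (E1) and (E2) hold throughout every $T_\mu$. So Lemma~\ref{lem:truth} applies, and by
Lemma~\ref{lem:circ} the set $Q_j$ is closed under $R_{\alpha_j}$, as required. No later edge starts
in $T_\mu$, so the truth of formulas at its points never changes. In particular, the colours of
$T_\mu$ are the restrictions of those of $T=T_\kappa$.

Let $(x,y)$ be an $\alpha_j^*$-edge of $T$, where $x$ lies in layer $\mu$ and has colour $j$. All
points of the set $Z_j(x)$, computed in $T_{\mu+1}$, have colour $j$. So the second alternative of
(E3) fails. Hence $y\in Z_j(x)$, and $y$ has colour $j$. Thus the truth set of $\psi_j^\circ$ is
closed under $R_{\alpha_j^*}$. By Lemma~\ref{lem:circ}, $\mN_T$ validates $\Gamma\cup I$. By
Lemma~\ref{lem:canon}, $T$ excludes $\mA$.

\paragraph{The certificate.}
Classify the pairs $\nu<\mu<\kappa$ by the coloured subdiagram of $T$ induced by the layers $\nu$ and
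$\mu$, naming each point by its type and by whether its layer is the lower or the upper one. There are
finitely many classes. Hence there are ordinals
\[
\mu_0<\mu_1<\mu_2<\dots<\mu_\omega
\]
all of whose pairs lie in one class. These layers have the same types, colours and internal edges, and
the same edges lead from any one of them to any lower one. Write $t^m$ for the point of type $t$ in
layer $\mu_m$.

Let the points of $K$ be the types occurring in these layers, with the colours they have there. Let
$(t,u)$ be a $\beta$-edge of $K$ iff $(t^0,u^0)$ or $(t^1,u^0)$ is a $\beta$-edge of $T$. Call the
points $t^m$ with $m<\omega$ the \emph{copies} of $t$. Every edge of $K$ \emph{lifts backwards}: for
each copy of its target, there is an edge of the same kind to it from some copy of its source.

Backward lifting also holds for tests, and it is preserved by composition, union and reflexive
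transitive closure. So it holds for all relations $R_\gamma$. Consequently the $j$th colour of $K$ is
closed under $R_{\alpha_j}$, and $K$ is a diagram with $k'$ colours.

\paragraph{Folding.}
We transfer $\Lambda(K)$ to an extension $E$ of $T_{\mu_\omega}$. It has the same new points as
$\Lambda(K)$, with the same edges between them. Every new edge $(x,t)$ with $t\in K$ is replaced by the
edges $(x,t^m)$ for all $m<\omega$. Regard each new point as its own only copy. Then all edges of
$\Lambda(K)$ lift backwards to $E$. We obtain:
\begin{quote}
$(\dagger)$\; If $x$ is new and $y$ is reached from $x$ in $\Lambda(K)$ by a sequence of relations
$R_\gamma$, then every copy of $y$ is reached from $x$ in $E$ by the same sequence.
\end{quote}
By $(\dagger)$, the extension $E$ satisfies (E1) and (E2). For (E3), let $(x,y')$ be a new
$\alpha_j^*$-edge of $E$, where $y'$ is a copy of $y$. By (E3) for $(x,y)$ in $\Lambda(K)$, one of three
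cases holds.
\begin{itemize}
\item $y$ is a point of $K$ of colour $j$. Then $y'$ has colour $j$.
\item $y$ is reachable from $x$ by $R_{\alpha_j}$-steps. Then so is $y'$, by $(\dagger)$.
\item Some $t\in K$ without colour $j$ is reachable in this way. Then so is $t^0$, by $(\dagger)$, and
$t^0$ does not have colour $j$.
\end{itemize}
In each case $(x,y')$ satisfies (E3). So $E$ is safe, and
$E\subseteq\Lambda(T_{\mu_\omega})=T_{\mu_\omega+1}$.

It follows that the type of every new point of $\Lambda(K)$ occurs in layer $\mu_\omega$. Moreover,
every new edge of $\Lambda(K)$ yields an edge of $T$ between points of the same types, either within
layer $\mu_\omega$ or from it to layer $\mu_0$. By the choice of the layers, these types and edges belong
to $K$. Thus $K$ is a certificate.

\paragraph{Exclusion.}
Adding compatible atomic edges between new points keeps an extension safe. So layer $\mu_0$ has a
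$\sigma$-edge $(t^0,u^0)$ for every $\sigma$-edge $(t,u)$ of $K$. A map $h$ witnessing that $K$ does not
exclude $\mA$ would therefore give such a map $a\mapsto h(a)^0$ for $T$. As $T$ excludes $\mA$, so does
$K$.\qed
\end{proof}

The two lemmas prove Theorem~\ref{thm:cert}.

\end{document}
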